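# The computational cost of external cycle spinning in the wavelet-Fisz algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet-Fisz estimator of a Poisson intensity is improved by averaging over cyclic shifts of the $N$ counts. Its inventors stated that the average over all shifts has no fast algorithm, and so they used only some of the shifts. This article examines that statement in exact real arithmetic, for wavelet shrinkage rules that act coefficientwise and are common to all shifts.

For exact evaluation the statement is true: Haar hard thresholding requires $N^2/4$ square roots in the worst case. Numerical evaluation is much cheaper. With Haar wavelets, whenever the inverse transform is defined for every shift, we compute the full average to relative $l_1$ error $\epsilon$ in $O\{N\log N\log^3(\epsilon^{-1}\log N)\}$ operations. With any fixed compactly supported orthonormal wavelet, $N\operatorname{polylog}(N/\epsilon)$ operations give relative error $\epsilon$ at all locations where the reconstructed local means are positive and have bounded ratios. If negative values are reset to zero and thresholds may depend on the level, the general problem is at least as hard as counting zero-weight triangles in a graph with order $\sqrt N$ vertices.

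**Keywords:** Poisson process, Haar-Fisz transform, cycle spinning, recombination, algebraic complexity

## 1 Introduction

Cycle spinning is a standard device in wavelet curve estimation: the data are shifted, denoised and shifted back, and the results are averaged. For ordinary wavelet shrinkage, all $N$ shifts can be handled in $O(N\log N)$ operations (Coifman and Donoho (1995), Nason and Silverman (1995)). Two facts make this possible. Different shifts share their wavelet coefficients, and reconstruction is linear, so that partial reconstructions can be averaged as soon as they meet.

The wavelet-Fisz algorithm of Fryźlewicz and Nason (2002), later named Haar-Fisz, applies a nonlinear multiscale transformation to Poisson counts, denoises the result as though it were Gaussian, and inverts the transformation. Its authors attribute part of its accuracy to "external" cycle spinning, that is, to spinning all three steps together. In their Section 3.1 they state, without proof, that the nonlinearity rules out an $O(N\log N)$ algorithm for this.

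The methods known to us are direct evaluation, at cost $O(N^2)$, and the use of a subset of shifts. For a random subset, the usual Monte Carlo bound asks for order $\epsilon^{-2}$ shifts to reach error $\epsilon$. The restriction has persisted: Xing et al. (2021) run their own Poisson smoother over all shifts, but run Haar-Fisz with 50. Other work develops the distribution theory of the transformation (Schmidt and Xu (2008)), or uses Fisz-type ratios to set thresholds and then reconstructs linearly (Fryzlewicz (2008)), which gives a different estimator.

In this article, we ask how much work full external cycle spinning really takes. We have not found an earlier analysis of this question. For coefficientwise shrinkage rules common to all shifts, our findings are the following.

1. Exact evaluation is quadratic in the worst case, already for Haar hard thresholding (Theorem 3.1).
2. For Haar wavelets, high accuracy takes nearly linear time whenever the inverse transformation is defined for every shift. No sparsity and no lower bound on the estimate are needed (Theorem 3.2).
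3. For smooth wavelets, nearly linear time suffices at locations where the reconstructed local means are positive and have bounded ratios (Theorem 3.3).
4. A nearly linear algorithm covering all rules and all data, with negative values reset to zero, would count zero-weight triangles, and multiply 0–1 matrices, in nearly quadratic time (Theorem 3.4).

The idea behind the fast algorithms is to carry down the wavelet tree a small weighted sample of partial reconstructions in place of their average. The sample is thinned by *recombination*, which Litterer and Lyons (2012) use in the same way for particle methods. Our graded partition follows the fast multipole method of Greengard and Rokhlin (1987). The new ingredients are two approximation properties of the inverse wavelet-Fisz transformation, and a way of sharing smooth wavelet coefficients between shifts. The lower bound counts the branches of an algebraic function, an idea used by Shamos and Yuval (1976) for the mean distance between points.

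Section 2 defines the estimator and describes the inverse transformation. Section 3 gives the algorithms and the lower bounds. Section 4 concludes, and the proofs are in the appendix.

## 2 The cycle-spun wavelet-Fisz estimator

### 2.1 The Algorithm

Let $\mathbf v=(v_0,\dots,v_{N-1})$ be nonnegative with mean $\bar v$, where $N=2^J\ge8$ and indices are taken modulo $N$. The *arc* $I=(j,k)$, of level $0\le j\le J$, consists of the $|I|=2^j$ consecutive positions starting at $k$. Its halves are $I_+=(j-1,k)$ and $I_-=(j-1,k+2^{j-1})$. The shift $\tau$ uses the tree $\mathcal T_\tau$ of arcs with $k\equiv\tau \pmod{2^j}$.

Let $s_I$ be the mean of $\mathbf v$ over $I$. For arcs of level at least one, put
$$f_I=\frac{s_{I_+}-s_{I_-}}{2\sqrt{s_I}},$$
with $f_I=0$ if $s_I=0$. For each shift $\tau$, the algorithm has three steps.

**[A1]** Form the wavelet-Fisz transform
$$\mathbf u^\tau=\bar v\,\mathbf 1+\sum_{I\in\mathcal T_\tau,\ |I|\ge2}f_I(\mathbf 1_{I_+}-\mathbf 1_{I_-}).\tag{1}$$

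**[A2]** Take a periodic orthonormal wavelet transform with filters $h_l,g_l$ supported on $|l|\le L$. Thus $a_{0,k}=u^\tau_k$ and, for $(j,k)\in\mathcal T_\tau$,
$$a_{j,k}=\sum_lh_l\,a_{j-1,k+l2^{j-1}},\qquad w_{j,k}=\sum_lg_l\,a_{j-1,k+l2^{j-1}},\tag{2}$$
where $\sum g_l=0$. Replace $w_{j,k}$ by $\hat w_{j,k}=\eta_j(w_{j,k})$ and invert to obtain $\hat{\mathbf u}^\tau$. This vector has mean $\bar v$, so it has an expansion of the form (1), with coefficients $\hat f_I^\tau$.

**[A3]** Starting from $x^\tau_{(J,\tau)}=\bar v$, reconstruct the local means by
$$x^\tau_{I_\pm}=\max\Big\{0,\ x_I^\tau\pm\hat f_I^\tau\sqrt{x_I^\tau}\Big\}.\tag{3}$$

Writing $x_n^\tau$ for the value at the arc $(0,n)$, our target is the vector $\hat\Lambda$ with entries
$$\hat\lambda_n=\frac1N\sum_{\tau=0}^{N-1}x_n^\tau .$$

The functions $\eta_j$ are arbitrary, but do not depend on $\tau$. Hard and soft thresholding with the noise variance set to one are examples. Thresholds re-estimated for each shift, and internal cycle spinning within [A2], are not covered.

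We call $(\tau,I)$ a *violation* if $|\hat f_I^\tau|>\sqrt{x_I^\tau}$, and denote the number of violations by $K$. We have $K=0$ exactly when each $\hat{\mathbf u}^\tau$ is the transform of a nonnegative vector. In that case the maximum in (3) is redundant, and [A3] is the inverse transformation. Otherwise (3) extends the inverse by resetting negative values to zero.

An *operation* is an arithmetic operation, comparison or square root on real numbers, an evaluation of some $\eta_j$, or an ordinary manipulation of indices. Throughout, $0<\epsilon<1$.

### 2.2 An Example — Eight Counts

Let $N=8$, and suppose that Haar thresholding removes the coefficients of level 3 and keeps the rest, with $K=0$. Name arcs by their positions and put
$$x_1=\bar v+f_{0123}\sqrt{\bar v},\quad x_2=\bar v-f_{6701}\sqrt{\bar v},\quad x_3=\bar v+f_{7012}\sqrt{\bar v},\quad x_4=\bar v-f_{5670}\sqrt{\bar v}.$$
Then
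$$4\hat\lambda_0=x_1+x_2+x_3+x_4+f_{01}(\sqrt{x_1}+\sqrt{x_2})-f_{70}(\sqrt{x_3}+\sqrt{x_4}).$$

The values $x_1$ and $x_2$ meet at the arc $\{0,1\}$. A linear reconstruction could continue from their average, but here we also need $\sqrt{x_1}+\sqrt{x_2}$. In general, $N/2^j$ values meet at each arc of level $j$, and the question is how much must be remembered about them.

### 2.3 The Inverse Transformation

In the variable $y=\sqrt x$, an untruncated step of (3) is the map $T_{\pm\hat f}$, where
$$T_f(y)=\sqrt{y(y+f)},\qquad y\ge\max(0,-f).$$
Its inverse is $\Psi(y,f)=\sqrt{y^2+f^2/4}-f/2$. The map $T_f$ is the vertical slit map of discrete Loewner evolution (Bauer (2003)), which suggests looking at it in the complex plane.

We need two properties. Proposition 2.1 bounds the Taylor coefficients of a composition, uniformly in the number and size of its steps. Proposition 2.2 allows the coefficients $f_i$ to vary as well.

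**Proposition 2.1** *Suppose that $\varphi=T_{f_r}\circ\dots\circ T_{f_1}$ is defined at $z\ge0$. Then it is defined on $[z,\infty)$, where $\varphi(y)-y$ is nondecreasing. For $y_*>z$ and $|y-y_*|<y_*-z$,*
$$\varphi(y)^2=\varphi(y_*)^2\Big\{1+\sum_{k\ge1}\alpha_k\Big(\frac{y-y_*}{y_*-z}\Big)^k\Big\},\qquad|\alpha_k|\le4k.\tag{4}$$

**Proposition 2.2** *Let $M\ge1$, $r\ge1$ and $0<\delta<1$. There is a polynomial $P$ of total degree at most $C_M\{r+\log(1/\delta)\}^5$, where $C_M$ depends only on $M$, such that*
$$|y_r^2-P(y_0,f_1,\dots,f_r)|\le\delta$$
*whenever $y_i=T_{f_i}(y_{i-1})$ for $1\le i\le r$ and all of $y_0,\dots,y_r$ lie in $[1,M]$.*

Proposition 2.2 does not follow from a bound on derivatives. If the $y_i$ alternate between two values, then $\partial y_r/\partial y_0$ grows exponentially in $r$. The degree nevertheless grows only polynomially.

## 3 Computing the estimator

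### 3.1 Exact evaluation

For fixed $N$, an *exact algorithm* is a finite decision tree that uses $+,-,\times,\div,\sqrt{\ \ }$, comparisons and arbitrary real constants.

**Theorem 3.1** *Let [A2] be Haar hard thresholding at all levels, with any positive finite threshold. An exact algorithm that returns $\hat\Lambda$ for all nonnegative integer vectors with $K=0$ takes at least $N^2/4$ square roots on one such vector.*

Direct evaluation takes $O(N^2)$ operations, so the order is sharp.

### 3.2 Fast evaluation — Haar wavelets

**Recombination.** Consider a $Q$-dimensional space of functions containing the constants, and a nonnegative measure with more than $Q$ atoms. On any $Q+1$ of the atoms, some nonzero vector of signed weights annihilates the space. Subtracting the largest multiple of it that keeps all weights nonnegative removes an atom, and preserves the integrals of all functions in the space. Repeating this leaves at most $Q$ of the original atoms (Litterer and Lyons (2012), Section 2). Gaussian elimination performs each removal in $O(Q^3)$ operations.

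For polynomials of degree at most $m$ in one variable, the cost is $O(m)$ per atom. We insert atoms one at a time, merging equal ones, and maintain the products $\omega_i=\prod_{k\ne i}(y_i-y_k)$. When $m+2$ atoms are present, the divided difference weights $1/\omega_i$ annihilate the space. Each insertion or removal updates the products in $O(m)$ operations.

**The method.** For Haar wavelets, $\hat f_I=2^{-j/2}\eta_j(2^{j/2}f_I)$ does not depend on $\tau$. Set $m=\lceil\log_2(14J/\epsilon)\rceil$.

**[B1]** Working from fine to coarse levels, compute all the $\hat f_I$ and the critical values
$$z_I=\max\{\Psi(z_{I_+},\hat f_I),\ \Psi(z_{I_-},-\hat f_I)\},\qquad z_{(0,n)}=0.$$

**[B2]** Give each arc of level $J$ one atom, at $y=\sqrt{\bar v}$, with weight $1/N$.

**[B3]** For $j=J,\dots,1$, treat each arc $I$ of level $j$ as follows. Cut $[z_I,\infty)$ into blocks at the points $(1+2^i)z_I$, $-m\le i\le m$. Recombine the atoms in each block, preserving polynomials of degree at most $m$, and leave atoms below $z_I$ alone. Then send each atom, with its weight, to both halves of $I$, updating $x=y^2$ by (3).

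**[B4]** Let $\tilde\lambda_n$ be the weighted sum of $y^2$ over the atoms at $(0,n)$.

**Theorem 3.2** *For Haar wavelets, any rules $\eta_j$ and any nonnegative data, the output of [B1]–[B4] is nonnegative, has the same sum as $\hat\Lambda$, and satisfies*
$$\|\tilde\Lambda-\hat\Lambda\|_1\le\epsilon\|\hat\Lambda\|_1 .$$
*The algorithm uses $O(NJm^3+KJm)$ operations. If $K=0$, this is $O\{N\log N\log^3(\epsilon^{-1}\log N)\}$.*

When $K=0$, we have $\|\hat\Lambda\|_1=N\bar v$. Replacing $\epsilon$ by $\epsilon/N$ then gives every entry to within $\epsilon\bar v$ in $O\{N\log N\log^3(N/\epsilon)\}$ operations. This includes the inputs that are hard in Theorem 3.1.

### 3.3 Fast evaluation — smooth wavelets

Fryźlewicz and Nason recommend smooth wavelets unless the intensity is piecewise constant. Both facts behind ordinary fast cycle spinning then fail. Reconstruction is still nonlinear, and now even the wavelet coefficient at a given arc depends on the shift.

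We show that this coefficient takes only $O(\log N)$ values as the shift varies. For each resulting class of shifts, the remaining influence of coarser levels passes through a state of fixed dimension. Proposition 2.2 allows us to recombine these states.

**Theorem 3.3** *Fix the wavelet filters and $R\ge1$. There is a deterministic algorithm that, for any rules $\eta_j$ and any nonnegative data, uses $O\{N\log^{40L+82}(N/\epsilon)\}$ operations and returns $\tilde\Lambda$ with*
$$|\tilde\lambda_n-\hat\lambda_n|\le\epsilon\hat\lambda_n$$
*at every $n$ for which the numbers $\{x_I^\tau:\ 0\le\tau<N,\ n\in I\in\mathcal T_\tau\}$ are positive and within a factor $R$ of each other. The implied constant depends only on $L$ and $R$.*

The condition at $n$ permits violations elsewhere. It holds at every $n$ if $K=0$ and all the single-shift estimates take values in one interval $[x_*,Rx_*]$ with $x_*>0$. The exponent is not optimized and the constant is very large, so this theorem concerns the order of growth and is not a practical proposal.

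### 3.4 The effect of truncation

It is natural to ask whether the term in $K$ can be removed from Theorem 3.2. The next result shows what that would involve.

**Theorem 3.4** *Let $q$ be a power of two and $N=64q^2$. Let [A2] delete the Haar coefficients of levels $\log_2(8q)$ and $J$, and keep all others. Let $A,B,C$ be $q\times q$ integer matrices with entries bounded in modulus by an integer $W\ge1$. Then all the numbers*
$$\#\{b:\ A_{ab}+B_{bc}+C_{ca}=0\},\qquad0\le a,c<q,$$
*can be found with $O(N)$ operations and three evaluations of $\hat\Lambda$ to relative $l_1$ error $\epsilon$. The three inputs are nonnegative integer vectors. Their entries, and $1/\epsilon$, are bounded by a polynomial in $qW$.*

An $N\operatorname{polylog}(N/\epsilon)$ algorithm for all data and all rules would therefore solve this counting problem in $q^2\operatorname{polylog}(qW)$ operations. For 0–1 matrices $A,B$ and $C\equiv-2$, the counts are the entries of $AB$. Deciding whether any count is nonzero is the Exact Triangle problem, which was only recently solved in truly subcubic time (Alman and Vassilevska Williams (2026)). We know of no nearly quadratic algorithm for it.

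## 4 Conclusions

In this paper, we have shown that the nonlinearity of the wavelet-Fisz transformation forces quadratic cost on exact external cycle spinning. It does not force that cost on high-accuracy evaluation. Nearly linear time suffices for Haar shrinkage whenever the inverse is defined for all shifts, and for smooth wavelets under a local bound on dynamic range. For Haar shrinkage, the one remaining obstacle is the repair of denoised vectors that fall outside the range of the transformation.

**Future ideas.** Our bounds count operations in exact arithmetic, and we have not studied rounding errors or measured running times. A practical algorithm for long filters would be valuable, as would an extension to internal cycle spinning and to thresholds that vary with the shift.

## Appendix: Proofs

### Proof of 2.1

**Proof.** In the interior of its domain, $T_f'(y)=(y+f/2)/\sqrt{y(y+f)}\ge1$, by the inequality between arithmetic and geometric means. This gives the first assertion.

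Let $\zeta=a+ib$ and $\zeta'=a'+ib'$, with $a>|b|$ and $a'>|b'|$. Then $\operatorname{Re}(\zeta\zeta')>0$ and
$$\{\operatorname{Re}(\zeta\zeta')\}^2-\operatorname{Re}(\zeta^2)\operatorname{Re}(\zeta'^2)=(ab'-a'b)^2\ge0.$$
Apply this to the principal square roots of $y$ and $y+f$. It shows that, if $T_f$ is defined at $z$, then it maps $\{\operatorname{Re}y>z\}$ holomorphically into $\{\operatorname{Re}y>T_f(z)\}$. By induction, $\varphi$ is holomorphic with positive real part on $\{\operatorname{Re}y>z\}$.

Carathéodory's inequality states that a holomorphic function on the unit disc, with positive real part and value 1 at the origin, has Taylor coefficients of modulus at most 2 (Duren (1983), Chapter 2). We apply it to $\xi\mapsto\varphi(y_*+(y_*-z)\xi)/\varphi(y_*)$. Squaring the series gives $|\alpha_k|\le4+4(k-1)=4k$. ∎

### Proof of 2.2

**Proof.** Put $\ell=r+\log(1/\delta)$. All constants depend only on $M$. Call $(y_0,\mathbf f)$ *admissible* if it satisfies the hypothesis. Since $f_i=(y_i^2-y_{i-1}^2)/y_{i-1}$, admissible points lie in the box $\mathcal B=[1,M]\times[-M^2,M^2]^r$. We will expand about a reference path computed backwards, the direction in which the recursion does not amplify errors.

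*Step 1: the reference path.* Fix an admissible point, and let $\varphi=T_{f_r}\circ\dots\circ T_{f_1}$. Set $p_r=M$ and $q_r=y_r-1/2$, and define
$$p_{i-1}=\Psi(p_i,f_i),\qquad q_{i-1}=\Psi(q_i,f_i).$$
For $y>0$ we have $0<\Psi_y=y/\sqrt{y^2+f^2/4}\le1$. Hence $1/2\le q_i<y_i\le p_i\le2M$ for all $i$.

We now use the bounded distortion argument of one-dimensional dynamics. On $[1/2,2M]\times[-M^2,M^2]$,
$$1-\Psi_y\ge cf^2,\qquad 0\le\partial_y\log\Psi_y=\frac{f^2/4}{y(y^2+f^2/4)}\le2f^2 .$$
With $\Delta_i=p_i-q_i$, the first bound gives $\Delta_i-\Delta_{i-1}\ge cf_i^2\Delta_i$, so that $\sum f_i^2\Delta_i\le M/c$. By the second bound, $\log(\varphi^{-1})'$ varies by at most $2M/c$ on $[q_r,p_r]$. Therefore
$$\frac{y_0-q_0}{p_0-q_0}\ge\frac{e^{-2M/c}}{2M}=:\gamma .$$

Apply (4) with $z=q_0$ and $y_*=p_0$. At $y_0$, the $k$th term has modulus at most $4kM^2(1-\gamma)^k$. Thus the Taylor polynomial of $\varphi^2$ about $p_0$, of a fixed degree $m\le C\ell$, is within $\delta/3$ of $y_r^2$.

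*Step 2: the Taylor polynomial as a function of the path.* Since $p_{i-1}+f_i=p_i^2/p_{i-1}$, we have $T_{f_i}(p_{i-1}+\xi)=p_i+\psi_i(\xi)$, where
$$\psi_i(\xi)=p_i\big\{(1+\xi/p_{i-1})^{1/2}(1+\xi p_{i-1}/p_i^2)^{1/2}-1\big\}.$$
Regard the $p_i$ as free variables in $\Omega$, the complex $1/4$-neighbourhood of $[1/2,3M]$. For some $C_0\ge1$, each $\psi_i$ is holomorphic in all its variables when $|\xi|\le1/C_0$, and $|\psi_i(\xi)|\le C_0|\xi|$ there. So
$$\{p_r+\psi_r\circ\dots\circ\psi_1(\xi)\}^2$$
is holomorphic and bounded by a constant for $|\xi|\le C_0^{-r}$.

Let $\Theta(y_0,\mathbf p)$ be its Taylor polynomial of degree $m$ in $\xi$, evaluated at $\xi=y_0-p_0$. This is the approximation of Step 1. By Cauchy's estimates, $\Theta$ is holomorphic and bounded by $e^{C\ell^2}$ on $\Omega^{r+2}$. Its first derivatives obey a bound of the same form on $[1/2,3M]^{r+2}$.

*Step 3: extending the path to the whole box.* Let $\chi$ be the convolution of $y\mapsto\min\{3M,\max(1/2,y)\}$ with the $N(0,\kappa^2)$ density, where $\kappa=1/(C_1\ell)\le1$. This function is entire, maps $\mathbb R$ into $[1/2,3M]$, and satisfies
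$$|\chi'(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/(2\kappa^2)},\qquad|\chi(y)-y|\le e^{-1/(8\kappa^2)}\quad(1\le y\le2M).$$
Define $\tilde p_r=M$ and $\tilde p_{i-1}=\chi(\Psi(\tilde p_i,f_i))$. For real arguments both maps are nonexpanding in $y$, so $|\tilde p_i-p_i|\le re^{-1/(8\kappa^2)}$ at admissible points. If $C_1$ is large enough, it follows that
$$F(y_0,\mathbf f)=\Theta(y_0,\tilde{\mathbf p}(\mathbf f))$$
is within $2\delta/3$ of $y_r^2$ at these points.

Now take any point of $\mathcal B$, and change each coordinate by a complex amount of modulus at most $\theta=c_1\kappa/\ell^2$. Let $e_i$ be the modulus of the resulting change in $\tilde p_i$, so that $e_r=0$. The function $\Psi$ is holomorphic near $[1/2,3M]\times[-M^2,M^2]$, and $|\Psi_y|,|\Psi_f|\le1$ on that set. For small $c_1$, and as long as $e_i\le3r\theta$, we obtain
$$e_{i-1}\le(1+Cr\theta)\,e^{C(r\theta/\kappa)^2}(e_i+\theta)\le(1+1/r)(e_i+\theta).$$
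Since $(1+1/r)^r<3$, induction gives $e_i\le3r\theta<1/4$ for all $i$. Hence $F$ is holomorphic and bounded by $e^{C\ell^2}$ on the coordinatewise $\theta$-neighbourhood of $\mathcal B$.

*Step 4: polynomial approximation.* This neighbourhood contains a product of Bernstein ellipses with parameter $e^\beta$, where $\beta=c_2\ell^{-3}$. A holomorphic function bounded by 1 in one such ellipse has $k$th Chebyshev coefficient at most $2e^{-\beta k}$ in modulus (Trefethen (2013), Theorem 8.1). Applying this in each variable, the coefficient of $F$ with multi-index $\mathbf k$ is at most $2^{r+1}e^{C\ell^2-\beta|\mathbf k|}$.

The terms of total degree greater than $D$ therefore contribute at most
$$(C/\beta)^{r+1}e^{C\ell^2-\beta D/2}$$
on $\mathcal B$. This is below $\delta/3$ for $D=C_M\ell^5$, and we take $P$ to be the sum of the other terms. ∎

### Proof of 3.1

**Proof.** We use inputs for which level $J$ is deleted and all other levels are kept. For an arc $H$ of level $J-1$ and its descendants $I$, define
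$$x_{H,H}=\bar v,\qquad x_{H,I_\pm}=x_{H,I}\pm f_I\sqrt{x_{H,I}},\qquad\Phi_n=\frac2N\sum_{H\ni n}x_{H,(0,n)}.$$
Subtracting $s_{I_\pm}=s_I\pm f_I\sqrt{s_I}$ gives
$$x_{H,I_\pm}-s_{I_\pm}=(x_{H,I}-s_I)\Big(1\pm\frac{f_I}{\sqrt{x_{H,I}}+\sqrt{s_I}}\Big).\tag{5}$$

Let $\mathcal P$ be the convex cone of positive vectors of period $N/2$. On $\mathcal P$ we have $x_{H,I}=s_I>0$. The vectors $\mathbf v>0$ for which all $x_{H,I}>0$ form an open semialgebraic cone. Let $\mathcal U$ be its connected component containing $\mathcal P$. All the functions above are analytic on $\mathcal U$.

*Step 1: from the algorithm to a field.* Choose $\mathbf v^0\in\mathcal P$ with $f_I\ne0$ at all levels $1,\dots,J-1$. This only requires avoiding finitely many proper subspaces. For large $S$, the cube $\|\mathbf v-S\mathbf v^0\|_\infty\le S^{1/3}$ lies in $\mathcal U$. On it, the coefficients of level $J$ are $O(S^{-1/6})$ and the others have exact order $S^{1/2}$. So $K=0$ and $\hat\Lambda=\Phi$ there.

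No nonzero polynomial vanishes at all the integer points of these cubes. For each leaf of the decision tree reached by such a point, consider the set of $\mathbf v\in\mathcal U$ that reach the leaf and produce the output $\Phi(\mathbf v)$. These finitely many sets are semialgebraic and cover the integer points. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak et al. (1998), Section 2.8). Hence one of the sets contains a ball.

Let $t$ be the number of square roots on the path to that leaf. Shrink the ball until each radicand on the path is positive or identically zero on it. We work in the field of fractions of the real analytic functions on this ball. All the $\Phi_n$ lie in an extension of $\mathbb R(\mathbf v)$ of degree at most $2^t$, so
$$[E(\Phi):E]\le2^t\quad\text{for every subfield }E\supseteq\mathbb R(\mathbf v).\tag{6}$$

*Step 2: independence of the last square roots.* Let $E_0$ be generated over $\mathbb R(\mathbf v)$ by the $\sqrt{s_I}$ and $\sqrt{x_{H,I}}$ with $I$ of level at least two. Call the functions $s_I$ and $x_{H,I}$ with $I$ of level one the *last radicands*. We claim that no nonempty product $\Pi$ of distinct last radicands is a square in $E_0$.

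Suppose that $\Pi$ contains a radicand belonging to the arc $I_0$. Let $\mathbf v^*$ equal 0 on $I_0\cup(I_0+N/2)$ and 1 elsewhere. It lies in the closure of $\mathcal P$, and $x_{H,I}=s_I$ there. The generators of $E_0$ are analytic near $\mathbf v^*$. The last radicands that vanish at $\mathbf v^*$ are exactly those of $I_0$ and $I_0+N/2$.

By (5), for $I$ of level one,
$$x_{H,I}=s_I+(\bar v-s_H)\Gamma,$$
where $\Gamma$ is a product of $J-2$ factors. Each factor lies in $[1/2,3/2]$ at $\mathbf v^*$, because $|f|\le\sqrt s$. The gradient of $x_{H,I}$ at $\mathbf v^*$ is therefore
$$\tfrac12\mathbf 1_I+\frac\Gamma N(\mathbf 1-2\,\mathbf 1_H),\qquad0<\Gamma<N/4 .$$
The gradient of $s_I$ has the same form with $\Gamma=0$.

The entries of each gradient sum to one, so proportional gradients are equal. The entries exceeding $1/4$ identify $I$, after which the remainder identifies $\Gamma$ and, if $\Gamma>0$, also $H$. Thus the vanishing last radicands have nonzero, pairwise nonproportional linear parts. They are nonassociate primes in the ring of convergent power series at $\mathbf v^*$, which has unique factorization. The other last radicands are units in that ring.

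If $\Pi$ were a square, we would have $P_1^2\Pi=P_2^2$ for polynomials $P_1,P_2$ in the generators of $E_0$, with $P_1$ not identically zero. By analytic continuation, this holds on $\mathcal U$, and hence near $\mathbf v^*$. Some prime then has odd multiplicity on the left and even multiplicity on the right. This proves the claim.

*Step 3: counting branches.* By Kummer theory, the claim implies that adjoining the square roots of the last radicands gives a Galois extension of $E_0$ in which their signs can be changed independently. Let $E$ be obtained from $E_0$ by adjoining only the $\sqrt{s_I}$. There remain $N\cdot N/4$ roots $\sqrt{x_{H,I}}$, and they are linearly independent over $E$.

Each $\Phi_n$ is an element of $E$ plus an $E$-linear combination of these roots. The root $\sqrt{x_{H,I}}$ occurs in $\Phi_n$, for $n\in I$, with the nonzero coefficient $\pm2f_I/N$. So every nontrivial change of their signs moves some $\Phi_n$. Therefore $[E(\Phi):E]=2^{N^2/4}$, and (6) gives $t\ge N^2/4$. ∎

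### Proof of 3.2

**Proof.** Let $X_I(y)\in\mathbb R^N$ be the vector, supported on $I$, obtained by running (3) down from $x_I=y^2$. By induction on the level, this run has no violation if and only if $y\ge z_I$. Call such a value *safe*. Safe values have safe descendants, and satisfy
$$\|X_I(y)\|_1=|I|\,y^2.\tag{7}$$

We claim that on each block of [B3] there is a vector polynomial $P$ of degree at most $m$ with
$$\|X_I(y)-P(y)\|_1\le7\cdot2^{-m}|I|\,y^2.\tag{8}$$
Write $z=z_I$ and $t=y-z$. Proposition 2.1 applies to each entry of $X_I$ indexed by $I$. There are three cases.

- If $t<2^{-m}z$, take $P=X_I(z)$. By monotonicity and (7), the error is $|I|(y^2-z^2)\le2^{1-m}|I|y^2$.
- If $t\ge2^mz$, which includes the case $z=0$, take $P=t^2\mathbf 1_I$. We have $X_I(y)\ge P$ entrywise, so the error is $|I|(y^2-t^2)\le2^{1-m}|I|y^2$.
- Otherwise, let $y_*$ be the midpoint of the block and truncate (4) at degree $m$. Here $|y-y_*|\le(y_*-z)/3$ and $y_*\le3y/2$. The error is at most
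$$|I|y_*^2\sum_{k>m}4k3^{-k}=(2m+3)3^{-m}|I|y_*^2\le7\cdot2^{-m}|I|y^2,$$
since $m\ge2$.

Let $\mu_I$ be the measure held at $I$, and consider the vector $\sum_I\int X_I\,d\mu_I$, summed over the current level. It equals $\hat\Lambda$ at the start and $\tilde\Lambda$ at the end. Sending atoms down does not change it.

Recombination affects only safe atoms and preserves their second moment. By (7), the vector therefore keeps its $l_1$ norm, and it stays nonnegative. Applying (8) to the measures before and after recombination shows that each level changes it by at most $14\cdot2^{-m}\|\hat\Lambda\|_1$. Summing over the $J$ levels gives the error bound.

Step [B1] costs $O(NJ)$. After recombination, each arc holds $O(m^2)$ safe atoms. An unsafe atom has only unsafe ancestors, so it has never been recombined. It corresponds to a pair $(\tau,I)$ with a violation at or below $I$, and there are at most $KJ$ such pairs. Thus $O(NJm^2+KJ)$ atoms are created in all. Locating and inserting each one costs $O(m)$. ∎

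### Proof of 3.3

**Proof.** Implied constants depend only on $L$ and $R$.

*Step 1: labels.* Let $\nu(p)$ be the largest $i\le J$ such that $2^i$ divides $p$. If $\nu(p-\tau)=i$, then (1) gives
$$u_p^\tau-u_{p-1}^\tau=\sum_{j=1}^i\big\{f_{(j,p)}+f_{(j,p-2^j)}\big\}-2f_{(i+1,p-2^i)},\tag{9}$$
with the last term omitted when $i=J$. So this increment depends on $\tau$ only through $\nu(p-\tau)$.

For $I=(j,k)\in\mathcal T_\tau$, define the *label* of $\tau$ at $I$ to be
$$\sigma=\big(\nu(k+i2^j-\tau)\big)_{|i|\le2L+1}.$$
It determines $\nu(p-\tau)$ for all $|p-k|\le(2L+1)2^j$, because $\nu(p-\tau)=\nu(p-k)$ when $2^j$ does not divide $p-k$. In particular, it determines the labels at both halves of $I$.

The numbers $(k-\tau)/2^j+i$ are consecutive integers. Exactly one of them, say with $i=i^*$, is divisible by the highest power of two (zero counting as highest). Each of the others contains the same power of two as $i-i^*$. A label is thus determined by $i^*$ and its entry at $i^*$, and each arc has at most $(4L+3)(J+1)$ labels. Since the label depends only on $j$ and $k-\tau$, we can list all labels, each with a representative shift, in $O(NJ^2)$ operations.

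*Step 2: sharing the wavelet coefficients.* Put $b_{j,k}=a_{j,k+2^j}-a_{j,k}$. Both $w_{j,k}$ and $b_{j,k}$ are linear combinations of the $u_p^\tau$ with coefficients summing to zero. They involve only $|p-k|\le L2^j$ and $|p-k|\le(L+1)2^j$, respectively. By (9), the label at $(j,k)$ determines $b_{j,k}$, and also $w_{j,k+i2^j}$ for $|i|\le L+1$.

By (2) and $\sum g_l=0$, each of $b_{j,k}$ and $w_{j,k}$ is a fixed combination of $O(1)$ of the $b_{j-1,\cdot}$. Starting from (9), and using the representative shifts to look up labels, we tabulate $b$, $w$ and $\hat w$ for all arcs and labels in $O(NJ^3)$ operations.

*Step 3: states.* The inverse wavelet transform is
$$\hat a_{j-1,p}=\sum_l\big(h_l\,\hat a_{j,p-l2^{j-1}}+g_l\,\hat w_{j,p-l2^{j-1}}\big),$$
summed over those $l$ with $p-l2^{j-1}\equiv\tau\pmod{2^j}$. Put
$$\mathbf c_I^\tau=(\hat a_{j,k+i2^j})_{|i|\le L+1}.$$
At level $J$, all its entries equal $\sqrt N\bar v$. By the inversion formula and Step 2, each $\mathbf c^\tau_{I_\pm}$ is an affine function of $\mathbf c_I^\tau$ that depends only on $(I,\sigma)$.

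By induction, the same is true of $\hat u^\tau_n$ for $n\in I$, and hence of $\hat f^\tau_{I'}$ for $I'=I$ and all its descendants. The affine functions giving the mean of $\hat{\mathbf u}^\tau$ over $I$, and giving $\hat f^\tau_I$, are the half-sum and half-difference of those giving the means over $I_\pm$. We compute them from fine to coarse levels, at cost $O(1)$ per arc and label.

Call $(\sqrt{x_I^\tau},\mathbf c_I^\tau)\in\mathbb R^{2L+4}$ the *state*. Given its label, a state can now be sent to either half of $I$ in $O(1)$ operations.

*Step 4: the algorithm.* We follow [B2]–[B4], but keep one measure on states for each pair $(I,\sigma)$. We recombine each measure as a whole, preserving polynomials of total degree at most $D$. Here $D=O\{\log^5(N/\epsilon)\}$ is the bound of Proposition 2.2 for $M=\sqrt R$, $r=J$ and $\delta=\epsilon/(2J)$.

After recombination, each of the $O(NJ^2)$ measures has at most $Q=(D+1)^{2L+4}$ atoms. Each atom creates two more, and each removal costs $O(Q^3)$. The total cost is $O(NJ^2Q^4)$, as stated.

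Now let $n$ satisfy the hypothesis, and let $x_*$ be the least of the numbers in it. Recombination never moves an atom, so every atom at $(I,\sigma)$ is the true state of some shift with that label. If $n\in I$, divide the values $y$ and the signed coefficients on the chain from $I$ to $n$ by $\sqrt{x_*}$. The resulting chain satisfies the hypothesis of Proposition 2.2, and its coefficients are affine in the state. Hence $x_n^\tau$ is within $x_*\delta$ of a polynomial in the state, of degree at most $D$, that depends only on $(I,\sigma,n)$.

At each level, the measures with $n\in I$ have total mass one. Recombining them therefore changes the eventual output at $n$ by at most $2x_*\delta$. The total error is at most $2Jx_*\delta=\epsilon x_*\le\epsilon\hat\lambda_n$. ∎

### Proof of 3.4

**Proof.** Put $Z=100qW$. Define an $N$-periodic integer sequence $V$ that vanishes except at the following positions, where $0\le a,b,c<q$ and $i\in\{1,2\}$:
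$$\begin{array}{lll}
\text{(i)}&p=N/2+8qa+2b+i,&V_p=N(Z+4Wa-A_{ab});\\
\text{(ii)}&p=N/4+8qc+4q+2b+i,&V_p=-8qB_{bc};\\
\text{(iii)}&p=N/4+8qc+2q+2a+1,&V_p=1-Z-4Wa-C_{ca}.
\end{array}$$
These positions are distinct. Those of type (i) lie in $[N/2,5N/8)$. The others lie in $[N/4,3N/8)$ and have $|V_p|\le1.04Z$. Let $U=2NZ$, which bounds all $|V_p|$.

Let $S=C_2NJU^2$, where $C_2$ is a large absolute integer constant. The three inputs are
$$v_p=S\{1+(-1)^p\}+V_{p+1}-V_p+\delta,\qquad\delta=0,1,2.$$
They are nonnegative. Indeed, for odd $p$ the difference $V_{p+1}-V_p$ is positive at positions of type (iii) and zero otherwise.

Fix the position $n$ of type (iii) with indices $(c,a)$, and a shift $\tau$. In $\mathcal T_\tau$, let $H=[k,k+N/2)$ and $I=[k',k'+8q)$ be the arcs of those lengths that contain $n$. Let $I'$ be the half of $I$ that contains $n$.

We follow the discrepancy $x-s$ down the chain to $n$. All means at levels $j\ge1$ are $S+O(U)$. The two deleted levels add $\bar v-s_H$ and $s_I-s_{I'}$ to the discrepancy. By the identity (5), each kept level $j\ge2$ multiplies it by $1+O(U/S)$, and no truncation occurs at these levels. At level one the signed coefficient is $(v_n-s)/\sqrt s$ with $v_n=O(U)$, so the factor is $1/2+O(U/S)$. Consequently
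$$x_n^\tau=\max(0,\ \xi+\delta-1)+O(JU^2/S),\tag{10}$$
where $\xi$, which does not depend on $\delta$, is given by
$$\xi=1-V_n+\frac{V_k-V_{k+N/2}}N\pm\frac{V_{k'}-2V_{k'+4q}+V_{k'+8q}}{16q},$$
with the plus sign when $I'=I_+$.

Since $n\in[N/4,3N/8)$, the only position in this formula that can have type (i) is $k+N/2$. If it does not, then
$$\xi\ge0.96Z-1.04Z\Big(\frac2N+\frac1{4q}\Big)>1 .$$
If it does, with indices $(a',b,i)$, then $k'=N/4+8qc+2b+i$ and $I'=I_+$. Also $V_k=V_{k'}=V_{k'+8q}=0$, so
$$\xi=4W(a-a')+A_{a'b}+B_{bc}+C_{ca}.$$
This integer vanishes exactly when $a'=a$ and $A_{ab}+B_{bc}+C_{ca}=0$.

In both cases, the second difference of $\max(0,\xi+\delta-1)$ over $\delta=0,1,2$ is one if $\xi=0$ and zero otherwise. Each pair $(a',b)$ occurs for two arcs $H\ni n$, and each $H$ is used by two shifts. Averaging (10) over $\tau$ gives
$$\hat\lambda_n^{(2)}-2\hat\lambda_n^{(1)}+\hat\lambda_n^{(0)}=\frac4N\,\#\{b:A_{ab}+B_{bc}+C_{ca}=0\}+O\Big(\frac1{C_2N}\Big).$$

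Finally, $\|\hat\Lambda\|_1=O(NS)$, so taking $\epsilon=1/(C_2N^2S)$ adds an error of the same order. For large $C_2$, multiplying by $N/4$ gives the count to within $1/3$. The count lies in $\{0,\dots,q\}$, and it is recovered by rounding to the nearest index. (If rounding is not accepted as an index operation, binary search does it, and the $O(N)$ in the statement becomes $O(N\log N)$. This does not affect the consequences drawn in Section 3.4.) ∎

## References

Alman, J. and Vassilevska Williams, V. (2026), Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Bauer, R. O. (2003), Discrete Löwner evolution. *Annales de la Faculté des Sciences de Toulouse*, 12, 433–451.

Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*. Springer, Berlin.

Coifman, R. R. and Donoho, D. L. (1995), Translation-invariant de-noising. In *Wavelets and Statistics*, Lecture Notes in Statistics 103, 125–150. Springer, New York.

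Duren, P. L. (1983), *Univalent Functions*. Springer, New York.

Fryzlewicz, P. (2008), Data-driven wavelet-Fisz methodology for nonparametric function estimation. *Electronic Journal of Statistics*, 2, 863–896.

Fryźlewicz, P. and Nason, G. P. (2002), A wavelet-Fisz algorithm for Poisson intensity estimation. Preprint, University of Bristol. Published as: A Haar-Fisz algorithm for Poisson intensity estimation, *Journal of Computational and Graphical Statistics*, 13 (2004), 621–638.

Greengard, L. and Rokhlin, V. (1987), A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 325–348.

Litterer, C. and Lyons, T. (2012), High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22, 1301–1327.

Nason, G. P. and Silverman, B. W. (1995), The stationary wavelet transform and some statistical applications. In *Wavelets and Statistics*, Lecture Notes in Statistics 103, 281–299. Springer, New York.

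Schmidt, T. and Xu, L. (2008), Some limit results on the Haar-Fisz transform for inhomogeneous Poisson signals. *Zeitschrift für Analysis und ihre Anwendungen*, 27, 483–497.

Shamos, M. I. and Yuval, G. (1976), Lower bounds from complex function theory. In *Proceedings of the 17th Annual Symposium on Foundations of Computer Science*. IEEE.

Trefethen, L. N. (2013), *Approximation Theory and Approximation Practice*. SIAM, Philadelphia.

Xing, Z., Carbonetto, P. and Stephens, M. (2021), Flexible signal denoising via flexible empirical Bayes shrinkage. *Journal of Machine Learning Research*, 22. arXiv:1605.07787.
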